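# The Sample Cost of Improving a Simple Classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

A simple classifier can always be replaced by one that is both fairer and more accurate, but the known constructions need the true distribution. We ask how much data it takes to find the replacement. Suppose a cell of the simple classifier pools $N$ feature vectors whose scores vary by a constant amount. Our first main result is that, under the assumptions of the existence theorem, $\Theta(N^{4/7})$ samples are necessary and sufficient. This is polynomially less than it takes to test whether there is anything to improve. If the size of the gain must be guaranteed, the answer becomes $\Theta(N^{2/3})$. Our second main result is that an $\epsilon$-differentially private learner needs $\Theta(N/\epsilon)$ samples, although $\Theta(\sqrt N/\epsilon)$ are enough to improve accuracy alone. All four bounds are tight up to constant factors.

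## 1 Introduction

An interpretable classifier, such as a shallow decision tree, pools many different applicants into one cell and treats them alike. Kleinberg and Mullainathan (2019) showed that such a classifier is dominated by a more complex one, which is no worse at any admission rate and is both more accurate and more equitable at some rate. Agarwal (2020) removed their assumption on how disadvantage is distributed, and proved the same for a fairness objective based on classification errors.

Both constructions move part of a cell up or down the ranking, and both use the true scores to decide which part. A decision maker has only a training set. Moreover, the cells of a simple classifier are large: a leaf at depth $d$ of a tree on $k$ binary features holds $N=2^{k-d}$ feature vectors. Must one learn the scores inside a cell in order to improve on it?

Our **first main result** is that one need not, and that the right number of samples is $\Theta(N^{4/7})$. The optimal learner chooses between two moves. It either adjusts every feature vector it has seen, or moves a single one.

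Our **second main result** is that privacy removes this saving. A private learner needs as many samples, up to a constant, as it would to learn the whole cell. This cost comes from combining privacy with fairness, as the table shows.

| Improvement sought | Without privacy | $\epsilon$-differentially private |
|---|---|---|
| Accuracy | $O(N^{1/2})$ | $\Theta(N^{1/2}/\epsilon)$ |
| Accuracy and fairness | $\Theta(N^{4/7})$ | $\Theta(N/\epsilon)$ |

## 2 Related Work

We use the framework of Kleinberg and Mullainathan (2019) with the fairness objective of Agarwal (2020). Neither work considers sampling error. Auerbach et al. (2024) give an asymptotically valid test of whether a classifier can be improved, which proposes a candidate and validates it on held-out data. Laufer, Raghavan, and Barocas (2025) study the computational side of this search. Zeng, Cheng, and Dobriban (2024) give minimax rates for approaching the best fair classifier. To our knowledge, the sample complexity of finding a classifier that dominates a simple one has not been studied.

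The closest technical work is in distribution testing. Testing whether two distributions on $N$ points are equal or far apart takes $\Theta(N^{2/3})$ samples (Batu et al. 2013; Valiant 2011; Chan et al. 2014). Gerber, Han, and Polyanskiy (2023) learn a set separating two such distributions from $O(N^{2/3})$ samples, and from $O(\sqrt N)$ when all masses are $O(1/N)$. In our terms, a separating set improves accuracy alone. From this literature we borrow the use of heavy points to hide light ones (see also Diakonikolas and Kane 2016), normalisation by observed counts (Chan et al. 2014), and a second moment calculation (Paninski 2008).

Cummings et al. (2019) and Agarwal (2020) study private learners whose output must always be fair, and Jagielski et al. (2019) give private learners that are approximately fair with high probability. Feldman (2020) and Sanyal, Hu, and Yang (2022) show that privacy is costly on rare subpopulations. Our private lower bound has a related cause, but it applies to improvements of any size.

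## 3 Improving Fairness and Accuracy from Samples

**Informal Version of Result** With about $N^{4/7}$ samples, a learner can split a cell in two so that fairness and accuracy both improve. With fewer, no learner can reliably find an improvement, however complex its output.

### 3.1 Formalising the Framework

Each applicant has a feature vector, a group $A$ (advantaged) or $D$ (disadvantaged), and a label $1$ (good) or $0$ (bad). A group-agnostic simple classifier $w$ partitions the feature vectors into cells. It admits the cells in descending order of mean label, choosing at random within a cell.

Fix a cell $\mathcal C$ with feature vectors $1,\dots,N$, and condition all probabilities on $\mathcal C$. An *atom* is a pair $i=(x,a)$ of a feature vector and a group. It has mass $\mu_i$ and *score* $s_i$, the probability of label $1$. We write
$$\bar s=\sum_i\mu_is_i,\qquad \sigma_i=s_i-\bar s .$$
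A *record* is a random atom with its label. The learner receives independent records, and knows neither $\mu$ nor $s$.

**Assumptions on the Data Distribution**

1. *Equality:* $s_{(x,A)}=s_{(x,D)}$ for every $x$. We then also write $s_x$ and $\sigma_x$.
2. *Denseness:* every atom has positive mass.
3. *Spread:* $\sum_i\mu_i|\sigma_i|\ge\alpha$.

The first two come from the existence theorems. The third is a quantitative form of their requirement that the cell be non-trivial.

We fix $\alpha\in(0,10^{-4}]$ and a fairness weight $\gamma\in(0,1)$. Implied constants may depend on these, and $o(1)$ refers to $N\to\infty$. The upper bounds hold for every fixed $\alpha>0$.

### 3.2 Classifiers

A learner cannot sort cells by their true scores, so it must supply the order itself. It outputs a *ranking* $h$: a finite ordered list of new cells and, for each atom, a probability distribution over them. This list takes the place of $\mathcal C$ in $w$. Our upper bounds therefore apply to every $w$. In the lower bounds, $\mathcal C$ may be taken to be the only cell of $w$, so that rankings include all classifiers.

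For a real vector $p$ indexed by atoms, put $r=\sum_i\mu_ip_i$ and define the *gains*
$$\mathrm{Acc}(p)=\sum_i\mu_i(p_i-r)s_i=\sum_i\mu_ip_i\sigma_i,$$
$$\mathrm{Fair}(p)=\gamma\sum_{i\in D}\mu_i(p_i-r)s_i-(1-\gamma)\sum_{i\in A}\mu_i(p_i-r)(1-s_i).$$
If $p$ lists admission probabilities, the gains compare $p$ with $w$ at the same admission rate. The first is the extra mass of good applicants admitted. The second is the decrease in the weighted mass of false negatives in $D$ and false positives in $A$. Both are linear in $p$ and vanish on constants.

A *prefix* of $h$ is the vector of probabilities of landing in its first $j$ cells, for some $j\geq 0$. At every admission rate, $h$ uses a convex combination of two consecutive prefixes. Strict improvement over all rates therefore takes the following form.

**Definition** (Improvement)**.** *A ranking improves on $w$ if both gains are non-negative on every prefix, and each is positive on some prefix. The sample complexity is the least number of records from which some learner outputs an improvement with probability at least $9/10$, for every distribution satisfying the assumptions.*

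For $\varphi$ with entries in $[-2,2]$, the *split by $\varphi$* is the two-cell ranking that puts atom $i$ first with probability $\frac12+\frac14\varphi_i$. For a group $a$, write
$$M_a=\sum_{i\in a}\mu_i\varphi_i,\qquad \Delta_a=\sum_{i\in a}\mu_i\varphi_i\sigma_i .$$

**Claim 1.** *If $M_D\ge0\ge M_A$, $\ \Delta_D+\Delta_A>0$ and $\gamma\Delta_D+(1-\gamma)\Delta_A>0$, then the split by $\varphi$ improves on $w$.*

*Proof.* Let $G_a$ and $B_a$ be the masses of good and bad applicants in group $a$. Substituting $s_i=\bar s+\sigma_i$ and $r=M_A+M_D$ gives, for every $\varphi$,
$$\begin{aligned}\mathrm{Acc}(\varphi)&=\Delta_D+\Delta_A,\\ \mathrm{Fair}(\varphi)&=\gamma(\Delta_D+G_AM_D-G_DM_A)+(1-\gamma)(\Delta_A+B_AM_D-B_DM_A).\end{aligned}\tag{1}$$
Both are positive under the hypotheses. The only non-constant prefix is $\frac12+\frac14\varphi$. □

Such a split lists its cells in descending order of true score, as in the original framework.

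Under Equality and Denseness, Claim 1 applies to $\varphi=\mathbf 1_{(x,D)}$ if $\sigma_x>0$, and to $\varphi=-\mathbf 1_{(x,A)}$ if $\sigma_x<0$. We call these moves *promoting* and *demoting* $x$. They are the moves used in the existence theorems.

### 3.3 Result

**Theorem 1.** *Under Equality, Denseness and Spread, the sample complexity of improving on $w$ is $\Theta(N^{4/7})$.*

We first explain the exponent. Favouring the atoms seen with good labels among $n$ records gains about $n/N$ in accuracy. It also shifts mass between the groups, and the learner can cancel this shift only to within $n^{-1/2}$. If the scores of the seen atoms differ from $\bar s$ by $t$ on average, the uncancelled shift costs about $|t|n^{-1/2}$.

When $|t|\gg n^{-1/4}$, the learner can compare the variance of the seen scores with $t^2$. If the variance is large, the gain is large too. If it is small, almost every seen atom has a deviation of known sign, and one promotion or demotion works. The hard case is $|t|\approx n^{-1/4}$, where we need $n/N\gtrsim n^{-3/4}$.

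### 3.4 Upper Bound

The learner uses three batches of $n\le N$ records. Write $c^+=\max(c,0)$.

1. Let $J_a$ be the set of atoms of group $a$ seen in the first batch. Let $\psi_i$ be the mean label observed at atom $i$.
2. Let $k_a$ be the number of second-batch records in $J_a$. Call $a$ *active* if $k_a\ge n^{1/5}$. For an active group, put $\rho_a=9/\sqrt{k_a}$ and compute over these records:
   - $\hat u_a$, the mean of $\psi$;
   - $\hat c_a$, the covariance of $\psi$ and the label;
   - $\hat t_a$, the mean label minus the mean label of the whole second batch.
3. If some active group has $\hat t_a^2\ge400(\hat c_a^++\rho_a)$, take the first third-batch record in $J_a$. Promote its feature vector if $\hat t_a>0$, and demote it otherwise.
4. If there is no such group, split by $\varphi$, where $\varphi_i=\psi_i-\hat u_D+\rho_D$ on $J_D$ and $\varphi_i=\psi_i-\hat u_A-\rho_A$ on $J_A$. Set $\varphi=0$ on unseen atoms and inactive groups.

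For the analysis, let $m_a=\mu(J_a)$. With respect to $\mu$ conditioned on $J_a$, put
$$u_a=\mathbb E\psi,\qquad t_a=\mathbb E\sigma,\qquad v_a=\operatorname{Var}\sigma,\qquad c_a=\operatorname{Cov}(\psi,\sigma).$$
In the next two claims, $n\to\infty$.

**Claim 2.** *Let $E$ be a fixed set of atoms of group $a$ with $\mu(E)\ge\beta$, where $\beta>0$ is constant. With probability $1-o(1)$, $\ \mu(E\cap J_a)\ge\beta^2n/(16N)$.*

*Proof.* The atoms of $E$ with mass at least $\beta/(2N)$ have total mass at least $\beta/2$. Until mass $\beta/4$ of them has been seen, each record reveals a new one with probability at least $\beta/4$. By a Chernoff bound, with probability $1-o(1)$ we see either mass $\beta/4$ or at least $\beta n/8$ such atoms. Either is enough. □

**Claim 3.** *With probability at least $0.99-o(1)$, every group with $nm_a\ge2n^{1/5}$ is active, and every active group satisfies:*

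*(i) $nm_a/2\le k_a\le2nm_a$;*

*(ii) $\hat u_a,\hat t_a,\hat c_a$ are within $\rho_a$ of $u_a,t_a,c_a$;*

*(iii) $c_a\ge v_a/2-\rho_a^{3/2}$.*

*Proof.* Given the first batch, $k_a$ is binomial with mean $nm_a$. Chernoff bounds give (i) and the statement about activity.

The estimates in (ii) are built from at most seven means of $[0,1]$-valued variables. By Hoeffding's inequality, a mean of $k$ such variables errs by more than $3/\sqrt k$ with probability at most $2e^{-18}$. Each estimate accumulates at most three such errors, which proves (ii).

For (iii), let $K_i$ be the count of atom $i$ in the first batch. At most $n$ atoms have $\mu_i\ge24\ln n/n$, and each has $K_i\ge n\mu_i/2$ except with probability $n^{-3}$. So with probability $1-o(1)$, every seen atom has $\mu_i/K_i\le24\ln n/n$. Given such counts,
$$m_a(c_a-v_a)=\sum_{i\in J_a}\mu_i(\sigma_i-t_a)(\psi_i-s_i)$$
has mean zero and variance at most $6m_av_a\ln n/n$. By Chebyshev's inequality, it falls below $-m_av_a/2-\ln^2n/n$ with probability at most $3/\ln n$. Finally, (i) and $k_a\ge n^{1/5}$ give $\ln^2n/(nm_a)\le\rho_a^{3/2}$ for large $n$. □

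*Proof of Theorem 1 (upper bound).* Take $n=\lceil LN^{4/7}\rceil$ for a large constant $L$, and assume the conclusions of Claim 3. We drop the subscript $a$ when the group is clear.

**Case 1: the learner stops at Step 3.** Then
$$v\le2c+2\rho\le4(\hat c^++\rho)\le\hat t^2/100,\qquad |t-\hat t|\le\rho\le|\hat t|/400 .$$
The third batch contains a record in $J_a$ with probability $1-o(1)$, and the first such record follows $\mu$ conditioned on $J_a$. By Chebyshev's inequality, its deviation $\sigma_x$ has the sign of $\hat t$, except with probability $v/t^2<0.02$. The output is then an improvement.

**Case 2: the learner reaches Step 4.** By (ii), $M_D\ge0\ge M_A$, and $|M_a|\le2m\rho$ for an active group. Hence
$$\Delta_a=mc+tM_a\ge m(c-2\rho|t|).\tag{2}$$
The test in Step 3 failed and $\rho=o(1)$, so
$$|t|\le\rho+20\sqrt{c^++2\rho}\le20\sqrt{c^+}+30\sqrt\rho .\tag{3}$$
It follows that $2\rho|t|\le c^+/2+800\rho^2+60\rho^{3/2}$. Also, (iii) gives $c\ge c^+-\rho^{3/2}$, and (i) gives $m\rho^{3/2}=O(m^{1/4}n^{-3/4})$. Therefore
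$$\Delta_a\ge mc^+/2-O(n^{-3/4}).\tag{4}$$
An inactive group has $\Delta_a=0$, so both groups have $\Delta_a\ge-O(n^{-3/4})$.

By Spread, one group has $\sum_{i\in a}\mu_i|\sigma_i|\ge\alpha/2$. Its atoms with $|\sigma_i|\ge\alpha/4$ form a set $E$ of mass at least $\alpha/4$. By Claim 2, we may assume $m\ge\mu(E\cap J_a)=\Omega(n/N)$. Since $n^2/N\ge n^{1/4}$, this group is active.

- If $|t|\le\alpha/8$, then $mv\ge(\alpha/8)^2\mu(E\cap J_a)$. By (iii), $mc^+\ge\Omega(n/N)-O(n^{-3/4})$.
- If $|t|>\alpha/8$, then (3) gives $c^+=\Omega(1)$, so $mc^+=\Omega(n/N)$.

In both cases (4) gives $\Delta_a\ge\Omega(n/N)-O(n^{-3/4})$, with constants independent of $L$. Since $n/N\ge L^{7/4}n^{-3/4}$, Claim 1 applies once $L$ is large.

The total failure probability is at most $0.03+o(1)$. □

### 3.5 Lower Bound

We construct two random models that the learner cannot tell apart. Each defeats one of the two kinds of output.

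**The Models** Let $n\to\infty$ with $q=n/N\to0$, and let $t\le1/100$ satisfy $t\sqrt n\to\infty$. Put $\kappa=10^{-3}$.

Each feature vector $x$ has a *main* atom and a *twin* atom. For $x\le n$, the main atom is $(x,A)$ and $x$ is *heavy*. For $x>n$, the main atom is $(x,D)$, and $x$ is heavy with probability $q$ and *light* otherwise. Each $x$ has a uniform sign $z_x$ and an exponentially distributed weight $\lambda_x$, drawn independently given the types.

| Type | Mean of $\lambda_x$ | Score $s_x$ |
|---|---|---|
| heavy, $x\le n$ | $1/n$ | $\frac12+t+bz_x$ |
| heavy, $x>n$ | $1/n$ | $\frac12-t+bz_x$ |
| light | $\kappa/N$ | $\frac12-t+\frac14z_x$ |

The *flat* model has $b=0$, and the *rough* model has $b=4t$. Give the main atom of $x$ weight $\lambda_x$ and its twin weight $\zeta^x$, and normalise to obtain a distribution $P_\zeta$. For $\zeta>0$, it satisfies Equality and Denseness.

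By Chebyshev's inequality, the total weights of the three rows tend in probability to $1$, $1$ and $\kappa$, and the signs contribute $o(t)$ to $\bar s$. So with probability $1-o(1)$ the parameters are *typical*, meaning that the total weight exceeds $3/2$ and that under $P_0$,
$$|\bar s-\tfrac12|\le t/2,\qquad G_A\ge1/6,\qquad \sum_i\mu_i|\sigma_i|>10^{-4}.$$
The last inequality comes from the light atoms alone.

**The Experiment** Draw $K_x\sim\mathrm{Poisson}(n\lambda_x)$ records from each main atom. With probability $1-o(1)$ there are at least $n$ in total. Give the learner a random $n$ of them in random order, which is an independent sample from $P_0$. Let $h$ be its output, or $h=w$ if there are too few records.

We say that $h$ *survives* if it improves on $w$ under $P_\zeta$ for infinitely many $\zeta\in\{1/2,1/3,\dots\}$. For fixed typical parameters, $P_\zeta$ satisfies all three assumptions when $\zeta$ is small, and $P_\zeta^n\to P_0^n$ in total variation. By the reverse Fatou lemma, a successful learner therefore has
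$$\Pr[h\text{ survives}]\ge0.9-o(1)\quad\text{in both models.}\tag{5}$$
Call $h$ *harmless* if all its prefixes have non-negative gains under $P_0$. By continuity, a surviving ranking is harmless. Call $h$ *broad* if some prefix is non-constant on the main atoms, and *narrow* otherwise.

**The Posterior** Given all the Poisson records, the parameters of different feature vectors are independent. An unseen $x$ has a uniform sign, independent of its type and weight.

A heavy $x$ has count $K$ with probability $2^{-K-1}$, and a light one with probability at most $(\kappa q)^K$. Any label is at most twice as likely at a light $x$ as at a heavy one. So in both models, if $K_x=K\ge1$,
$$\Pr[x\text{ is light}\mid\text{records}]\le\frac{(2\kappa q)^K}{q\,2^{-K-1}}=8\kappa(4\kappa q)^{K-1}.\tag{6}$$
Given its type as well, $\lambda_x$ has a Gamma distribution with shape $K_x+1$. The rate is $2n$ if $x$ is heavy, and $n+N/\kappa$ if it is light.

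**Claim 4.** *In the flat model, if $n^{3/2}\le10^{-5}tN$, then*
$$\Pr[h\text{ is broad and harmless}]\le\tfrac12\Pr[h\text{ is broad}]+0.04+o(1).$$

*Proof.* Let $p$ be the first prefix that is non-constant on the main atoms, and let $\bar p$ be its weighted average over $A$ under $P_0$. Put $\varphi_x=p_{(x,D)}-\bar p$ for $x>n$, and $\varphi=0$ on $A$. All main atoms of $A$ have the same score, so $p$ and $\varphi$ have the same gains under $P_0$.

Let $R=\frac14\sum_{x\text{ light}}\mu_{(x,D)}\varphi_xz_x$ and $\theta=\bar s-\frac12+t$, so that $\Delta_D=R-\theta M_D$. For typical parameters, $t/2\le\theta\le3t/2$. Suppose $h$ is harmless and apply (1).

- If $M_D\ge0$, the accuracy gain gives $R\ge\theta M_D$.
- If $M_D<0$, the fairness gain gives $R\ge(G_A-\theta)|M_D|$.

In both cases $R\ge t|M_D|/2$. Equivalently,
$$Z\ge2t|W|,\qquad\text{where } Z=\sum_{x\text{ light}}\lambda_x\varphi_xz_x,\quad W=\sum_{x>n}\lambda_x\varphi_x .\tag{7}$$

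We now bound the probability of (7), without conditioning on typicality. Condition on the records, all randomness used to produce $h$, and the weights in $A$. This fixes $\varphi$. Almost surely $\varphi\ne0$: this is clear if $p$ is constant on the main atoms of $A$, and otherwise $\bar p$ has a continuous distribution given the records and $h$.

Let $J$ be the set of seen $x>n$. With probability $1-o(1)$, $|J|\le2n$. Let $Z_J$ be the part of $Z$ coming from $J$, and put $\ell^2=\sum_{x\in J}\varphi_x^2$. If $\ell>0$, we have three estimates.

1. By (6), $\mathbb E[\lambda_x\mathbf 1_{x\text{ light}}]\le1/N$ for $x\in J$. By the Markov and Cauchy–Schwarz inequalities, $|Z_J|\le100\sqrt{2n}\,\ell/N$, except with probability $0.01$.
2. By (6) and Markov's inequality, heavy feature vectors carry at least half of $\ell^2$, except with probability $16\kappa$.
3. Given types as in the second estimate, $W$ has variance at least $\ell^2/(8n^2)$. It is a sum of independent log-concave variables, so it is log-concave. A log-concave density on the line is at most the reciprocal of its standard deviation (Lovász and Vempala 2007, Lemma 5.5). So $|W|>\ell/(600n)$, except with probability $0.01$.

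With the hypothesis on $n$, these give $2t|W|>|Z_J|$, except with probability $0.04$. If $\ell=0$, the same inequality holds almost surely, because $Z_J=0$ and $W$ has a density.

When $2t|W|>|Z_J|$, (7) requires $Z-Z_J>0$. This sum involves only unseen feature vectors, so it is symmetric about zero. It is positive with probability at most $1/2$. □

**Claim 5.** *In the rough model, if $t\le n^{-1/4}$, then*
$$\Pr[h\text{ is narrow and survives}]\le\tfrac12\Pr[h\text{ is narrow}]+0.01+o(1).$$

*Proof.* A surviving ranking has a non-constant prefix. Let $p$ be the first, and let $p^\circ$ be its common value on the main atoms. Let $x$ be the least feature vector whose twin has a value $p'\ne p^\circ$. Then
$$\mathrm{Acc}(p)=\sum_{i\text{ twin}}\mu_i(p_i-p^\circ)\sigma_i .$$
For typical parameters, $\sigma_x$ has a non-zero limit with the sign of $z_x$ as $\zeta\to0$. The twin weights decrease geometrically, so the term for $x$ dominates. Survival thus requires $z_x=\operatorname{sign}(p'-p^\circ)$. Both $x$ and this sign are determined by $h$.

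With probability $1-o(1)$, all counts are $O(\log n)$, since $\sum_x\Pr[K_x\ge K]\le3n2^{-K}$. Given such records, the posterior odds on the sign of any heavy $x$ are at most $e^{O(t\log n)}=1+o(1)$. An unseen $x$ has a uniform sign, and by (6) a seen $x$ is light with probability at most $8\kappa$. So every guess of a sign is right with probability at most $0.51+o(1)$. □

**Claim 6.** *If $t=n^{-1/4}/100$, the laws of the records in the two models are within total variation distance $0.01$.*

*Proof.* Reveal the types, which can only increase the distance. Only heavy feature vectors differ between the models, and their expected number is at most $2n$.

Put $\xi=16t^2/(\frac14-t^2)\le65t^2$, and let $z,z'$ be independent uniform signs. For one heavy feature vector, the $\chi^2$-divergence of the rough model from the flat model is
$$\mathbb E_{z,z'}\sum_{K\ge0}2^{-K-1}(1+zz'\xi)^K-1=\frac{\xi^2}{1-\xi^2}.$$
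The total Kullback–Leibler divergence is therefore at most $2n\xi^2/(1-\xi^2)\le10^{-4}$. Pinsker's inequality completes the proof. □

*Proof of Theorem 1 (lower bound).* A learner may discard records, so it is enough to rule out $n=\lfloor10^{-4}N^{4/7}\rfloor$. With $t=n^{-1/4}/100$, Claims 4 to 6 all apply. Let $\beta_0$ and $\beta_1$ be the probabilities that $h$ is broad in the flat and rough models. By (5),
$$0.9-o(1)\le1-\tfrac12\beta_0+0.04,\qquad 0.9-o(1)\le\tfrac12+\tfrac12\beta_1+0.01 .$$
Adding these and using $|\beta_0-\beta_1|\le0.01$ gives $1.8-o(1)\le1.555$, a contradiction. □

**Remark.** *The existence theorems also assume that there are no coincidental ties among scores. Our upper bound does not need this. Our lower bound is compatible with it, since perturbing the scores and weights of $P_\zeta$ by relative amounts at most $\zeta$ leaves the proof unchanged.*

### 3.6 Differences with Respect to Previous Work

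1. The existence theorems identify an extreme score in a cell. Our learner sees a vanishing fraction of the feature vectors, and in Step 4 it need not know the sign of any single deviation.
2. A learner that validates its output cannot achieve Theorem 1. Suppose it must also, with probability $9/10$, report failure when all scores in the cell are equal. It then tests whether the good and bad applicants have the same feature distribution, which takes $\Omega(N^{2/3})$ records (Valiant 2011). Finding an improvement is thus polynomially cheaper than confirming that one exists.

### 3.7 General Case

Step 3 uses Equality and Denseness, and its gain can be arbitrarily small. Both features are needed for the exponent $4/7$. To state this, let $\bar s_D$ be the mean score of group $D$, and replace Spread by

*Spread within $D$:* $\ \sum_{i\in D}\mu_i|s_i-\bar s_D|\ge\alpha$.

**Theorem 2.** *Under Spread within $D$ alone, $O(N^{2/3})$ records suffice to find an improvement whose two gains both reach $N^{-1/3}$ on some prefix. Conversely, $\Omega(N^{2/3})$ records are necessary in each of the following settings:*

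*(a) Equality is assumed, but not Denseness, and any improvement is accepted;*

*(b) Denseness is assumed, but not Equality, and any improvement is accepted;*

*(c) both are assumed, and the accuracy gain must reach a prescribed threshold $g(N)>0$, however small.*

The proof is in the appendix.

## 4 Improving Fairness and Accuracy Privately

**Informal Version of Result** On some distributions, every improvement in both criteria reveals which group predominates at a particular feature vector. A private learner cannot reveal this until it has about $1/\epsilon$ records per feature vector.

### 4.1 Setup

We return to Equality, Denseness and Spread, and take $0<\epsilon\le1$.

**Definition** (Differential privacy; Dwork et al. 2006)**.** *A learner $\mathcal A$ is $(\epsilon,\delta)$-differentially private if $\Pr[\mathcal A(S)\in E]\le e^\epsilon\Pr[\mathcal A(S')\in E]+\delta$ for every event $E$ and all training sets $S,S'$ that differ in one record. When $\delta=0$, we call it $\epsilon$-differentially private.*

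Our private learners use the Laplace mechanism from the same paper. If replacing one record changes a vector by at most $B$ in $\ell_1$, then adding independent $\mathrm{Lap}(B/\epsilon)$ noise to its entries is $\epsilon$-differentially private.

### 4.2 Result

**Theorem 3.** *An $\epsilon$-differentially private learner can improve on $w$ from $O(N/\epsilon)$ records. For large $N$, every $(\epsilon,\delta)$-differentially private learner needs more than $\min\{N/(4\epsilon),\,1/(10\delta)\}$ records. In particular, the sample complexity is $\Theta(N/\epsilon)$ whenever $\delta\le\epsilon/N$.*

**Theorem 4.** *Suppose only the accuracy gain is considered, and $\epsilon\ge N^{-1/2}$. Then the sample complexity under $\epsilon$-differential privacy is $\Theta(\sqrt N/\epsilon)$.*

We prove Theorem 4 in the appendix. Both lower bounds use a standard hybrid argument (compare Karwa and Vadhan 2018).

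**Claim 7.** *If $P$ and $P'$ are within total variation distance $\tau$, and $\mathcal A$ is $(\epsilon,\delta)$-differentially private, then*
$$\Pr_{P^n}[\mathcal A\in E]\le e^{2\epsilon\tau n}\Big(\Pr_{P'^n}[\mathcal A\in E]+n\tau\delta\Big).$$

*Proof.* Change the law of one record at a time from $P'$ to $P$. Let $F$ be the probability of $E$ as a function of that record, averaged over the others. Privacy gives $\max F-\min F\le2\epsilon\min F+\delta$. Hence $\mathbb E_PF\le(1+2\epsilon\tau)\mathbb E_{P'}F+\tau\delta$. Apply this $n$ times. □

*Proof of Theorem 3.* **Upper bound.** Release the histogram of pairs (feature vector, label) with $\mathrm{Lap}(2/\epsilon)$ noise, and divide by $n$. This estimates their joint law $P$ with expected $\ell_1$ error at most $\sqrt{2N/n}+4N/(\epsilon n)$. Let
$$g_x=P(x,1)-\bar s\,\big(P(x,0)+P(x,1)\big).$$
Then $g_x$ has the sign of $\sigma_x$, and $\|g\|_1\ge\alpha$. If $n$ is a large multiple of $N/\epsilon$, the plug-in estimate satisfies $\|\hat g-g\|_1\le\alpha/50$ with probability $0.99$.

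Choose $x$ with probability proportional to $|\hat g_x|$, and promote or demote it according to the sign of $\hat g_x$. A wrong sign implies $|\hat g_x|\le|\hat g_x-g_x|$, so it is chosen with probability at most $1/49$.

**Lower bound.** Draw independent uniform signs $z_x$ and weights $\lambda_x$ uniform on $[1,2]$. Put $s_x=\frac12+\frac14z_x$. The main atom of $x$ is $(x,A)$ if $z_x=1$ and $(x,D)$ otherwise. It has weight $\lambda_x$, and its twin has weight $\zeta$.

With probability $1-o(1)$, both groups have main atoms and Spread holds for all small $\zeta$. Run the learner on $n$ records from $P_0$. As in (5), its output $h$ survives with probability at least $0.9-o(1)$.

Under $P_0$, all of $A$ has score $3/4$ and all of $D$ has score $1/4$. For a prefix $p$, put $M=\sum_{i\in D}\mu_i(p_i-r)$. Then $\mathrm{Acc}(p)=-M/2$ and $\mathrm{Fair}(p)=M/4$, so survival forces $M=0$. This is the equation
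$$\sum_{x:\,z_x=-1}\ \sum_{x':\,z_{x'}=1}\lambda_x\lambda_{x'}\big(p_{(x,D)}-p_{(x',A)}\big)=0 .$$
Given $z$, the records and $h$, the weights have a joint density. The left side is a non-zero polynomial in them unless $p$ is constant on the main atoms. So, almost surely, every prefix of a surviving ranking is constant on the main atoms.

Let $p$ be the first non-constant prefix of $h$. Let $E_x(z)$ be the event that $p$ exists, that it is constant on the main atoms of $z$, and that $x$ is the least feature vector with $p_{(x,A)}\ne p_{(x,D)}$. Write $z^x$ for $z$ with its $x$th sign reversed, and put
$$U=\mathbb E_{z,\lambda}\sum_x\Pr_{z,\lambda}[E_x(z)],\qquad V=\mathbb E_{z,\lambda}\sum_x\Pr_{z,\lambda}[E_x(z^x)].$$
We have shown that $U\ge0.9-o(1)$. For fixed $z$, the $2N$ events in these sums are pairwise disjoint, so $V\le0.1+o(1)$.

Reversing one sign changes $P_0$ by at most $2/N$ in total variation. Claim 7 and the symmetry $z\leftrightarrow z^x$ give
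$$U\le e^{4\epsilon n/N}(V+2n\delta).$$
If $n\le N/(4\epsilon)$ and $n\delta\le1/10$, the right side is at most $0.3e+o(1)<0.82+o(1)$, a contradiction. □

## 5 Conclusion and Future Work

We have determined how much data is needed to act on the theorem that simple classifiers can be improved. The answer is $\Theta(N^{4/7})$ for a strict improvement, $\Theta(N^{2/3})$ for one of guaranteed size, and $\Theta(N/\epsilon)$ for a private one.

Our lower bounds for joint improvement use distributions in which the features almost determine the group. Denseness permits this, but the rates may be smaller if each group has a constant share of every feature vector, or under the disadvantage assumption of Kleinberg and Mullainathan (2019). In the hard instances for Theorem 3, every available improvement is very small, and we have not determined the private rate under Spread within $D$. We also leave open the optimal dependence on $\alpha$ and on the success probability.

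## Appendix

**Organisation** Section 6 proves Theorem 2, and Section 7 proves Theorem 4.

## 6 Improving Fairness and Accuracy from Samples (continued)

*Proof of Theorem 2.* **Upper bound.** This learner is close to the separating set of Gerber, Han, and Polyanskiy (2023), with a correction for group balance. Take $n=\lceil LN^{2/3}\rceil$ and run the learner of Section 3.4, omitting Step 3 and setting $\varphi=0$ on $A$. Claims 1 to 3 and inequality (2) use neither Equality nor Denseness.

By Spread within $D$, the atoms of $D$ with $s_i\ge\bar s_D+\alpha/4$ have mass at least $\alpha/4$. So do those with $s_i\le\bar s_D-\alpha/4$. By Claim 2, both sets have seen mass $\Omega(n/N)$, and so $D$ is active. One of the two sets lies at distance at least $\alpha/4$ from the mean score of $J_D$. Hence $m_Dv_D=\Omega(n/N)$.

By (2) and Claim 3,
$$\Delta_D\ge m_Dv_D/2-3m_D\rho_D\ge\Omega(n/N)-O(n^{-1/2}).$$
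For large $L$, this is at least $4N^{-1/3}/\gamma$. Since $M_D\ge0$ and $M_A=\Delta_A=0$, (1) shows that both gains of the prefix $\frac12+\frac14\varphi$ are at least $N^{-1/3}$.

**Lower bounds.** Use the flat model with $t=1/100$ and $n=\lfloor10^{-5}N^{2/3}\rfloor$. Claim 4 applies, and the light atoms give Spread within $D$ with probability $1-o(1)$. It remains to consider narrow rankings.

(a) Use $P_0$ itself. A narrow ranking has no gain.

(b) Give the twins independent scores, uniform on $\{1/4,3/4\}$. As in Claim 5, a narrow ranking survives only if it guesses the score of one twin. These scores are independent of the records, so the guess is right with probability $1/2$.

(c) Include the threshold in the definition of survival. The gains of a fixed narrow ranking tend to zero with $\zeta$, so it cannot survive.

In each setting the learner succeeds with probability at most $0.54+o(1)$, whereas the argument for (5) requires $0.9-o(1)$. □

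## 7 Improving Fairness and Accuracy Privately (continued)

*Proof of Theorem 4.* **Upper bound.** Use three disjoint batches of $n=\lceil L\sqrt N/\epsilon\rceil\ge\epsilon^{-2}$ records.

1. Let $\hat s$ be the mean label of the first batch plus $\mathrm{Lap}(1/(\epsilon n))$ noise, clipped to $[0,1]$.
2. Let $\hat d_i=\epsilon^{-2}+|K_i+\mathrm{Lap}(2/\epsilon)|$, where $K_i$ counts atom $i$ in the second batch.
3. Let $T_i$ be the sum of $y-\hat s$ over the labels $y$ seen at atom $i$ in the third batch, plus $\mathrm{Lap}(2/\epsilon)$ noise.

Split by a positive multiple of $\varphi_i=T_i/\hat d_i$. Each record enters one Laplace mechanism, so the learner is $\epsilon$-differentially private.

Put $g_i=\mu_i\sigma_i$, $\ d_i=\epsilon^{-2}+n\mu_i$ and $\eta=\hat s-\bar s$. Then $\mathbb E\eta^2=O(1/n)$, and by Cauchy–Schwarz,
$$Q:=\sum_i\frac{g_i^2}{d_i}\ge\frac{\alpha^2}{2N\epsilon^{-2}+n}.$$

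We have $\mathbb E\hat d_i\le3d_i$ and $\mathbb E\hat d_i^{-2}=O(d_i^{-2})$. The second bound is immediate if $n\mu_i\le\epsilon^{-2}$. Otherwise, the noisy count has fourth central moment $O((n\mu_i)^2)$. It then falls below $n\mu_i/2$ with probability $O((n\mu_i)^{-2})$, and $\hat d_i\ge1$ always.

Given $\hat s$ and $\hat d$, the gain $\mathrm{Acc}(\varphi)=\sum_ig_iT_i/\hat d_i$ has mean
$$n\sum_i\frac{g_i^2}{\hat d_i}-n\eta\sum_i\frac{g_i\mu_i}{\hat d_i}$$
and variance at most $8\sum_ig_i^2d_i/\hat d_i^2$. We bound these three sums.

- By Cauchy–Schwarz, $\sum_ig_i^2/\hat d_i\ge Q^2\big/\sum_i(g_i^2\hat d_i/d_i^2)$, and the denominator has expectation at most $3Q$.
- Since $\sum_i\mu_i^2/d_i\le1/n$, Cauchy–Schwarz gives $\mathbb E\sum_i|g_i|\mu_i/\hat d_i=O(\sqrt{Q/n})$.
- The variance has expectation $O(Q)$.

By the Markov and Chebyshev inequalities, $\mathrm{Acc}(\varphi)\ge\Omega(nQ)-O(\sqrt Q)$ with probability $9/10$. This is positive once $n^2Q$ is large, which holds for large $L$.

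**Lower bound.** We bound mutual information, in the manner of McGregor et al. (2010). Give all atoms equal mass, and put $s_x=\frac12+\frac14z_x$ for uniform signs $z_x$. All three assumptions hold with probability $1-o(1)$.

By Claim 7, reversing one sign changes every output probability by a factor of at most $e^{\theta}$, where $\theta=2\epsilon n/N$. So, given $h$ and the earlier signs, the odds on $z_x$ lie in $[e^{-\theta},e^\theta]$. The chain rule gives $I(z;h)\le N\theta^2$. By Pinsker's inequality, the law of $(z,h)$ is within total variation distance $2\epsilon n/\sqrt N$ of the product of its marginals.

Replacing $z$ by $-z$ negates every accuracy gain, so a fixed ranking improves accuracy for at most half of all $z$. Hence
$$0.9-o(1)\le\tfrac12+2\epsilon n/\sqrt N,$$
and $n=\Omega(\sqrt N/\epsilon)$. □
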